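# Counterfactual Tomography: Identifying Noninvertible Outcome Models Using Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalised decisions rest on counterfactuals, which data alone do not determine. Identification results for an unknown outcome function, with or without instrumental variables (IVs), typically assume that the function is invertible in its noise. The outcome then reveals the individual, and dose–response curves never cross. In this paper, we remove that assumption. Let the treatment, the outcome and the outcome noise have dimensions $m$, $n$ and $d$, and let an instrument provide a control variable that is complete for the noise. For $d\le n$, we show that the whole counterfactual distribution is identified for an open and dense set of smooth outcome functions. For $n<d\le m+n$, the same holds within a nonempty open class defined by a visibility condition. Identification holds against every causal model with complete confounding, whatever its noise dimension or functional form. The bound is sharp: for $d>m+n$, no nonempty open set of outcome functions has this property.

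## 1 Introduction

A patient who responded poorly to one dose wants to know how they would have responded to another. A randomised trial cannot answer this, because it does not link outcomes across doses. The same link is needed for the share of patients whom a change of dose would harm.

The usual way to supply it is to assume that the outcome function is invertible in its noise. Braun et al. (2025) combine this assumption with an IV in their Flow IV method. Invertibility is restrictive. It implies that two patients with equal outcomes at one dose have equal outcomes at every dose, and it allows a scalar outcome only one dimension of hidden heterogeneity.

Braun et al. (2025) also simulate a noninvertible model, $Y=0.6(A+U_y)^2$, and note that it has no unique counterfactual value. Such a model still has a counterfactual *distribution*, which is what a decision maker needs. We ask when this distribution is identified if the outcome function is unknown.

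Our answer uses the confounding itself. An instrument splits the population into subpopulations with different mixtures of individuals. Each treatment level shows one projection of each mixture, as in tomography, although the geometry of the projections is unknown. We prove that sufficiently varied mixtures determine both the geometry and the mixtures. This works robustly up to noise dimension $m+n$ and no further.

Section 2 gives the setup and related work, and Section 3 states the main results. Section 4 explains how they apply to a fitted model. Section 5 works through two examples, and Section 6 discusses limitations.

## 2 Background and Related Work

We first describe the models and the target of inference, and then review earlier results.

### 2.1 Problem Setup

Let the instrument $Z$, the treatment $A$ and the outcome $Y\in\mathbb R^n$ follow this structural causal model (SCM).

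**SCM 1.**
$$A=f_a(Z,U_a),\qquad Y=f_y(A,U_y),\qquad Z\perp\!\!\!\perp (U_a,U_y).$$

The treatment lies in a compact box $\mathcal A\subset\mathbb R^m$ with nonempty interior. The noise $U_y$ takes values in any standard Borel space. The function $f_y$ is measurable, and continuous in $a$. We write $Y(a)=f_y(a,U_y)$ and call $Y(\cdot)$ the *response function*.

The treatment equation has the form of an autoregressive flow. That is, $U_a$ is uniform on $(0,1)^m$, and $f_a(z,\cdot)$ is triangular with $i$th component strictly increasing in $u_a^{(i)}$. Then $U_a^{(i)}$ is the conditional rank of $A^{(i)}$ given $Z$ and the preceding components, so $U_a$ is observed (Imbens and Newey, 2009).

Let the *control variable* $V$ consist of $U_a$ and, optionally, a vector $X$ of baseline covariates with $Z\perp\!\!\!\perp(U_a,U_y,X)$. Then $A\perp\!\!\!\perp U_y\mid V$.

Our target is the *counterfactual distribution*, meaning the joint law of $(V,Y(\cdot))$. It determines the law of $Y(a')$ given $A=a$, $Y=y$, and the distribution of individual effects.

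### 2.2 Related Work

IV results for nonseparable models assume monotonicity in a scalar noise (Chernozhukov and Hansen, 2005; D'Haultfœuille and Février, 2015; Torgovitsky, 2015) or invertibility in a vector noise (Braun et al., 2025; Holovchak et al., 2025; Gunsilius, 2026). Nasr-Esfahany et al. (2023) and Braun et al. (2026) show that a covariate which shifts the noise law can identify a bijective outcome function. We build on that idea. In their work, both the true model and its competitors are bijective.

Without invertibility, Hoderlein and Mammen (2007) identify local average marginal effects, and Melnychuk et al. (2023) bound counterfactuals. Random coefficient models allow more noise dimensions than outcome dimensions, but the functional form is known (Beran and Hall, 1992; Hoderlein et al., 2010). For finite treatments and outcomes, Koch and Imai (2026) characterise identification when the set of response types is specified in advance. In our setting this set is unknown.

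| Approach | Outcome function | Noise dimension | Main further assumption |
|---|---|---|---|
| Flow IV | unknown, triangular monotone | $n$ | strong IV |
| Covariate heterogeneity | unknown, bijective | $n$ | rank condition |
| Random coefficients | known, linear | number of coefficients | regressor variation |
| **This paper** | unknown, may be noninvertible | up to $m+n$ | completeness, visibility |

*Table 1: Approaches to point identification of counterfactuals.*

Several of our tools come from integral geometry. Visibility combines the visible singularities of Quinto (1993) with the Bolker condition (Guillemin, 1985). Lemma 1 is a version of the known stability estimate under that condition (Frigyik et al., 2008; Homan and Zhou, 2017). That literature inverts a known transform, whereas we must also identify the transform. The counting step in Lemma 3 follows Sauer et al. (1991). Theorem 2 uses the method of Moser (1965) and is in the spirit of the counterexample of Boman (1993).

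## 3 Identifiability of the Outcome Function

We make two assumptions about the true SCM. Neither restricts the form of $f_y$.

**Assumption 1 (Common Support).** For almost every $v$, the support of $A$ given $V=v$ is $\mathcal A$.

This is the support condition of Imbens and Newey (2009). It says that the instrument can move each subpopulation across the treatment range.

**Assumption 2 (Complete Confounding).** If $k$ is bounded and measurable and $\mathbb E[k(U_y)\mid V]=0$, then $k(U_y)=0$ almost surely.

Completeness is standard in nonparametric IV and proximal inference (Newey and Powell, 2003; Miao et al., 2018). It holds, for example, if $V$ is a one-to-one function of $U_y$ plus independent nondegenerate Gaussian noise. It can also hold when $V$ has lower dimension than $U_y$ (Andrews, 2017). Some assumption of this kind is needed, since the data do not restrict how the variables $Y(a)$ are coupled given $V$.

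Next, we define the models fitted to the data. Let $\mathcal U\subset B$ be the closed balls of radius 1 and 2 in $\mathbb R^d$. Fix an integer $K\ge 5d+10$, and let $\mathcal G=C^K(\mathcal A\times B;\mathbb R^n)$ with its usual norm.

A *candidate* consists of $g\in\mathcal G$ and a random variable $\tilde U\in\mathcal U$ with $A\perp\!\!\!\perp\tilde U\mid V$. It *fits* if
$$(V,A,g(A,\tilde U))\overset d=(V,A,Y).$$

**Definition 1.** A function $g\in\mathcal G$ is *identifying* if the following holds. For every SCM satisfying Assumptions 1 and 2, and every candidate $(g,\tilde U)$ that fits it, there is a measurable map $\psi$ into $\mathcal U$ with
$$f_y(\cdot,U_y)=g(\cdot,\psi(U_y))\ \text{ a.s.},\qquad (V,\psi(U_y))\overset d=(V,\tilde U).$$
It is *robustly identifying* if all functions in a neighbourhood of $g$ are identifying.

This property can be read in two ways. If a fitted model has an identifying outcome function, then its counterfactual distribution is the true one. If the true outcome function is identifying, then every observationally equivalent SCM satisfying Assumptions 1 and 2 has the true counterfactual distribution. For the second reading, use the true model as the candidate.

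To state the condition on $g$, write
$$\varphi(\theta,u)=\eta\cdot g(a,u),\qquad \theta=(a,\eta)\in\mathcal A\times\mathbb R^n .$$
The vector $\nabla_\theta\varphi\in\mathbb R^{m+n}$ consists of the marginal effect of the treatment on $\eta\cdot Y$ and the outcome itself.

**Definition 2 (Visibility).** A function $g$ is *strongly visible* if, for every $u\in\mathcal U$ and every unit vector $\xi\in\mathbb R^d$, there is $\theta=(a,\eta)$ with $a\in\operatorname{int}\mathcal A$ such that

- **(a)** $\nabla_u\varphi(\theta,u)=\xi$, and $D_ug(a,u)$ has rank $\min(d,n)$;
- **(b)** the $d\times(m+n)$ matrix $\partial_\theta\nabla_u\varphi(\theta,u)$ has rank $d$;
- **(c)** $\nabla_\theta\varphi(\theta,u')\ne\nabla_\theta\varphi(\theta,u)$ for all $u'\in\mathcal U\setminus\{u\}$.

It is *visible* if the same holds with (c) required only when $d=m+n$.

Condition (a) says that each direction of the noise is the direction of sensitivity of some outcome index at some treatment. Conditions (b) and (c) say that, at this treatment, the outcome and the marginal effect together single out the individual. Invertibility requires the outcome to do so alone.

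**Theorem 1 (Identifiability).**

1. *If $d\le n$, the robustly identifying functions are open and dense in $\mathcal G$.*
2. *If $n<d\le m+n$, the visible functions form a nonempty open subset of $\mathcal G$. The robustly identifying ones among them are open and dense in this subset.*

The proof is in Appendix A and has three steps. Visibility lets us write every smooth function of the noise as a superposition of functions of single potential outcomes. Completeness transfers these identities to the true model, which represents each true individual as a generalised function on $\mathcal U$ whose projections are all point masses. Such generalised functions form a set of finite dimension, and for generic $g$ only the point masses on $\mathcal U$ remain.

For the converse, say that $g$ has a *blind direction* if there are $u_0\in\operatorname{int}\mathcal U$ and $\xi\in\mathbb R^d$ such that, for every $a\in\mathcal A$, the vector $\xi$ and the $n$ rows of $D_ug(a,u_0)$ are linearly independent.

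**Theorem 2 (Sharpness).** *Suppose that $g\in\mathcal G$ has a blind direction, or that $d>m+n$. Then every neighbourhood of $g$ contains a function $\tilde g$ with the following property. Two SCMs with outcome function $\tilde g$ satisfy Assumptions 1 and 2 and have the same observed distribution, but their counterfactual distributions differ.*

Together, the theorems show that **robustly identifying outcome functions exist if and only if $d\le m+n$.** With one treatment and one outcome, two dimensions of heterogeneity can be identified robustly, and three cannot.

Theorem 2 also shows that visibility cannot simply be dropped. For instance, if $n=1$, $d\ge2$ and $\partial g/\partial u_1>0$ everywhere, then the second coordinate vector is a blind direction.

## 4 Implementation

The results suggest three changes to Flow IV. The outcome flow is replaced by a network $g$ with $d$ noise inputs, which need not be invertible. This network and a generator of $\tilde U$ given $V$ are trained with a sample-based loss, as in Holovchak et al. (2025). Abduction then draws $\tilde U$ from its posterior given $(V,A,Y)$.

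The exceptional set in Theorem 1 is not explicit. For analytic functions, such as networks with tanh activations, the following criterion can be checked on the fitted model.

**Proposition 1.** *Let $d\ge2$, and let $g$ be real analytic and strongly visible. Suppose that there is one $\theta_0\in\operatorname{int}\mathcal A\times\mathbb R^n$ at which (b), (c) and $\nabla_u\varphi\ne0$ hold for all $u\in\mathcal U$. Then $g$ is identifying.*

Within a compact class, an exact fit is needed only in the limit.

**Proposition 2.** *Let $\mathcal C$ be a set of identifying functions that is compact in the uniform norm, and let Assumptions 1 and 2 hold. Let $(g_l,\tilde U_l)$ be candidates with $g_l\in\mathcal C$. If $(V,A,g_l(A,\tilde U_l))$ converges in law to $(V,A,Y)$, then $(V,g_l(\cdot,\tilde U_l))$ converges in law to $(V,Y(\cdot))$.*

## 5 Examples

### 5.1 A Noninvertible Outcome Function

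Up to scale, the third synthetic model of Braun et al. (2025) is $A=Z+V$ and $Y=(A+U_y)^2$. Here $V$ and $U_y$ are standard normal with correlation $\rho$. Take $0<|\rho|<1$ and let $Z$ have full support. The variables are unbounded, so we argue directly, which also shows the role of completeness.

With $S=(Y(1)-Y(-1))/4$, the model satisfies
$$Y(a)=a^2+2aS+Y(0),\qquad Y(1)^2+Y(-1)^2-2Y(0)^2=12Y(0)+2 .$$
Each identity is a sum of functions of single potential outcomes, so its conditional mean given $V$ is observed.

Consider any observationally equivalent SCM that, like this one, satisfies Assumption 2 for all integrable $k$. Both identities then hold almost surely in it. Substituting the first into the second gives $Y(0)=S^2$, so $Y(a)=(a+S)^2$. The polynomials $a\mapsto\mathbb E[Y(a)^j\mid V]$ determine all conditional moments of $S$, and hence its Gaussian conditional law.

The counterfactual distribution is therefore identified. Given $(v,a,y)$, the outcome $Y(a')$ equals $(a'-a+\sqrt y)^2$ or $(a'-a-\sqrt y)^2$, with odds
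$$\exp\!\big(2\sqrt y\,(a+\rho v)/(1-\rho^2)\big)$$
in favour of the first value.

### 5.2 More Noise Than Outcome Dimensions

Let $m=n=1$, $d=2$, $\mathcal A=[0,4]$ and $g(a,u)=u_1\cos a+u_2\sin a$. One may think of $a$ as the time at which a drug is given, with patients differing in the amplitude and phase of their response.

Here $\nabla_u\varphi=\eta(\cos a,\sin a)$ covers all directions, and $u\mapsto\nabla_\theta\varphi$ is a linear isomorphism for $\eta\neq0$. The hypotheses of Proposition 1 hold and persist under $C^2$-small changes. Every analytic function sufficiently close to $g$ in $C^2$ is therefore identifying.

If $U_y$ is uniform on the disc, then $Y(a)$ has the same law for all $a$. Matching interventional quantiles predicts no effect for anyone. In fact, any change of treatment lowers the outcome for half of the population. Under Assumptions 1 and 2, the data establish this.

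## 6 Discussion

Invertibility makes a counterfactual a single value, but it is not needed to identify the counterfactual distribution. Under complete confounding, robust identification is possible exactly up to noise dimension $m+n$.

The results have limits. Completeness is strong, and assumptions of this type are generally untestable (Canay et al., 2013). It excludes, for example, a noise component that is independent of $V$. We also require a triangular treatment equation, common support and bounded candidate noise. For $n<d\le m+n$, we do not classify functions that are neither visible nor have a blind direction. For $d>m+n$, special functions may still be identifying, though not robustly. Convergence rates and an empirical evaluation remain open.

## References

- Andrews, D. (2017). Examples of $L^2$-complete and boundedly-complete distributions. *J. Econometrics* 199.
- Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.* 20.
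- Boman, J. (1993). An example of non-uniqueness for a generalized Radon transform. *J. Anal. Math.* 61.
- Braun, M., Peña, J. M. and Daoud, A. (2025). Flow IV: Counterfactual inference in nonseparable outcome models using instrumental variables. arXiv:2508.01321.
- Braun, M., Daoud, A. and Peña, J. M. (2026). Symmetries of counterfactuals. arXiv:2611.22948.
- Canay, I., Santos, A. and Shaikh, A. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica* 81.
- Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* 73.
- D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.
- Frigyik, B., Stefanov, P. and Uhlmann, G. (2008). The X-ray transform for a generic family of curves and weights. *J. Geom. Anal.* 18.
- Guillemin, V. (1985). On some results of Gel'fand in integral geometry. *Proc. Sympos. Pure Math.* 43.
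- Gunsilius, F. (2026). A condition for the identification of multivariate models with binary instruments, with corrigendum and addendum. arXiv:2607.01429.
- Hoderlein, S., Klemelä, J. and Mammen, E. (2010). Analyzing the random coefficient model nonparametrically. *Econometric Theory* 26.
- Hoderlein, S. and Mammen, E. (2007). Identification of marginal effects in nonseparable models without monotonicity. *Econometrica* 75.
- Holovchak, A., Saengkyongam, S., Meinshausen, N. and Shen, X. (2025). Distributional instrumental variable method. arXiv:2502.07641.
- Homan, A. and Zhou, H. (2017). Injectivity and stability for a generic class of generalized Radon transforms. *J. Geom. Anal.* 27.
- Imbens, G. and Newey, W. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77.
- Koch, B. and Imai, K. (2026). A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900.
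- Mazzucchelli, M., Salo, M. and Tzou, L. (2023). A general support theorem for analytic double fibration transforms. arXiv:2306.05906.
- Melnychuk, V., Frauen, D. and Feuerriegel, S. (2023). Partial counterfactual identification of continuous outcomes with a curvature sensitivity model. *NeurIPS*.
- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.
- Moser, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120.
- Nasr-Esfahany, A., Alizadeh, M. and Shah, D. (2023). Counterfactual identifiability of bijective causal models. *ICML*.
- Newey, W. and Powell, J. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.
- Quinto, E. T. (1993). Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$. *SIAM J. Math. Anal.* 24.
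- Sauer, T., Yorke, J. and Casdagli, M. (1991). Embedology. *J. Stat. Phys.* 65.
- Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

## Appendix A. Technical Proofs

We prove four lemmas, then the two theorems, and finally the propositions. In this appendix, a *distribution* is a generalised function in the sense of Schwartz. Constants $C$ may change from line to line.

### A.1 Notation

Put $t=d+2$ and $M=2d+4$. For a compactly supported distribution $\kappa$, let
$$\hat\kappa(\zeta)=\langle\kappa,e^{i\zeta\cdot u}\rangle,\qquad \|\kappa\|_s=\sup_\zeta\,(1+|\zeta|)^{-s}|\hat\kappa(\zeta)|.$$
For compact $S\subset\operatorname{int}B$, let $E(S)$ be the Banach space of distributions supported in $S$ with finite norm $\|\cdot\|_{t+1}$.

Cutting off a function $h$ and writing it as a Fourier integral gives, for $s\in\{t,t+1\}$,
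$$|\langle\kappa,h\,e^{i\zeta\cdot u}\rangle|\le C(1+|\zeta|)^s\,\|\kappa\|_s\,\|h\|_{C^M}.\tag{1}$$
Taking coordinate functions for $h$ bounds $\nabla\hat\kappa$. Hence for every $\delta>0$ there is a finite set $F$ of frequencies with
$$\|\kappa\|_{t+1}\le\delta\|\kappa\|_t+\max_{\zeta\in F}|\hat\kappa(\zeta)|.\tag{2}$$
In particular, sets bounded in $\|\cdot\|_t$ are relatively compact in $E(S)$.

Write $g_a=g(a,\cdot)$ and define
$$\mathcal F_g\kappa(a,\eta)=\langle\kappa,e^{i\eta\cdot g_a}\rangle .$$
A real $\kappa\in E(\mathcal U)$ is a *quasi-point* of $g$ if $\mathcal F_g\kappa(a,\eta)=e^{i\eta\cdot\gamma(a)}$ on $\mathcal A\times\mathbb R^n$ for some function $\gamma$. Differentiating at $\eta=0$ then gives
$$\langle\kappa,1\rangle=1,\qquad\gamma(a)=\langle\kappa,g_a\rangle,\qquad\big\langle\kappa,(g_a^{(1)})^2\big\rangle=\big\langle\kappa,g^{(1)}_a\big\rangle^2,\tag{3}$$
where $g^{(1)}$ is the first component of $g$. We call $g$ *rigid* if its only quasi-points are the point masses $\delta_u$, $u\in\mathcal U$.

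### A.2 Stability

**Lemma 1.** *Let $g_0$ be strongly visible. There are an open neighbourhood $\mathcal O$ of $g_0$, a compact neighbourhood $\mathcal U'\subset\operatorname{int}B$ of $\mathcal U$, a compact set $\mathcal A_0\subset\operatorname{int}\mathcal A$ and a constant $C$ such that, for all $g\in\mathcal O$ and $\kappa\in E(\mathcal U')$,*
$$\|\kappa\|_t\le C\sup_{a\in\mathcal A_0,\ \eta\in\mathbb R^n}\frac{|\mathcal F_g\kappa(a,\eta)|}{(1+|\eta|)^2}+C\|\kappa\|_{t+1}.\tag{4}$$

**Proof.** We approximate a plane wave by a superposition of the functions $e^{i\eta\cdot g_a}$. Define
$$\Xi(\theta,u,w)=\int_0^1\nabla_u\varphi(\theta,u+s(w-u))\,ds,$$
so that $\varphi(\theta,w)-\varphi(\theta,u)=(w-u)\cdot\Xi$.

Fix $u_0\in\mathcal U$, a unit vector $\xi_0$ and a corresponding $\theta_0$ from Definition 2. By (b), we can split $\theta=(\theta',\theta'')$ with $\theta'\in\mathbb R^d$ so that $\theta'\mapsto\Xi$ is a diffeomorphism onto its image, with Jacobian bounded away from zero. This holds for $\theta$ in a box around $\theta_0$ and for $u,w$ in a ball $N$ around $u_0$. Let $N'$ be the concentric ball of half the radius.

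By (c), there are a neighbourhood $\Omega$ of $\mathcal U$ and a smooth function $b(u,\theta)\ge0$ with the following properties. It is positive at $(u_0,\theta_0)$, it is compactly supported in the product of $N'$ and the box, and
$$|\nabla_\theta\varphi(\theta,w)-\nabla_\theta\varphi(\theta,u)|\ge c>0\quad\text{for }(u,\theta)\in\operatorname{supp}b,\ w\in\Omega\setminus N'.\tag{5}$$
For $u,w\in N$ put
$$p(u,w,\xi)=\int\frac{b(u,\theta)}{|\det\partial_{\theta'}\Xi|}\,d\theta'',$$
where $\theta'$ solves $\Xi=\xi$, and the integrand is zero if there is no solution. Extend $p$ by zero for $u\notin N$. Then $p$ is of class $C^{K-2}$ and $p(u_0,u_0,\xi_0)>0$.

By compactness, finitely many such pairs $(b_j,p_j)$ satisfy
$$P(w,\xi):=\sum_jp_j(w,w,\xi)\ge c>0$$
for all unit $\xi$ and all $w$ in a common neighbourhood $\Omega$ of $\mathcal U$. All these properties persist, with the same $b_j$ and uniform constants, for $g$ in a bounded neighbourhood $\mathcal O$ of $g_0$.

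Let $\mathcal A_0$ be the set of treatments occurring in the supports of the $b_j$. Choose $\mathcal U'\subset\Omega$, and $\chi\in C_c^\infty(\Omega)$ equal to 1 near $\mathcal U'$. For $\lambda\ge1$ and unit $\xi$, define
$$I(w)=\sum_j\Big(\frac\lambda{2\pi}\Big)^d\iint e^{i\lambda[\varphi(\theta,w)-\varphi(\theta,u)+\xi\cdot u]}\,\frac{b_j(u,\theta)\chi(u)}{P(u,\xi)}\,du\,d\theta .$$

For $w\in N_j$, substitute $x=w-u$ and $y=\Xi-\xi$. The $j$th term becomes
$$e^{i\lambda\xi\cdot w}\Big(\frac\lambda{2\pi}\Big)^d\iint e^{i\lambda x\cdot y}H_w(x,y)\,dx\,dy,\qquad H_w(x,y)=\frac{p_j(w-x,w,\xi+y)\,\chi(w-x)}{P(w-x,\xi)}.$$
By Parseval's identity, the normalised integral is $H_w(0,0)+O(\lambda^{-1}\|H_w\|_{C^{2d+3}})$. The same holds after up to $M$ derivatives in $w$.

For $w\in\Omega\setminus N_j'$, we have $p_j(w,w,\xi)=0$. By (5), we can integrate by parts $d+M+1$ times in $\theta$. So $e^{-i\lambda\xi\cdot w}$ times the $j$th term is $O(\lambda^{-1})$ in $C^M$ there. The bound $K\ge5d+10$ supplies all derivatives used in the two cases.

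Summing over $j$ gives $I=e^{i\lambda\xi\cdot w}(1+r)$ near $\mathcal U'$, with $\|r\|_{C^M}\le C/\lambda$. Pair this with $\kappa$ and apply (1):
$$|\hat\kappa(\lambda\xi)|\le C\lambda^d\sup_{a\in\mathcal A_0,\,|\eta|\le C\lambda}|\mathcal F_g\kappa(a,\eta)|+C\lambda^{t}\|\kappa\|_{t+1}.$$
Frequencies $|\zeta|\le1$ are bounded by $C\|\kappa\|_{t+1}$. Since $t=d+2$, this proves (4). ∎

### A.3 From Rigidity to Identification

**Lemma 2.** *If $g$ is rigid and satisfies (4), then $g$ is identifying.*

**Proof.** *Step 1: superposition.* Suppose that $\kappa\in E(\mathcal U)$ is real and $\mathcal F_g\kappa=0$. Then $\delta_u+s\kappa$ is a quasi-point for every real $s$, so rigidity forces $\kappa=0$. The kernel of $\mathcal F_g$ is closed under conjugation, so $\mathcal F_g$ is injective on $E(\mathcal U)$.

It follows that
$$\|\nu\|_t\le C\sup_{\mathcal A\times\mathbb R^n}|\mathcal F_g\nu|\tag{6}$$
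for all complex measures $\nu$ on $\mathcal U$. Otherwise there are $\nu_l$ with $\|\nu_l\|_t=1$ and $\sup|\mathcal F_g\nu_l|\to0$. A subsequence converges in $E(\mathcal U)$, and its limit is zero by injectivity. This contradicts (4).

Let $\mathcal W$ be the separable Banach space of functions with $\|h\|_{\mathcal W}=\int|\hat h|(1+|\zeta|)^t\,d\zeta<\infty$. By (6),
$$\Big|\int h\,d\nu\Big|\le C\|h\|_{\mathcal W}\sup|\mathcal F_g\nu|.$$
By the Hahn–Banach theorem, each $h\in\mathcal W$ is therefore a uniform limit on $\mathcal U$ of finite sums
$$\sum_jc_je^{i\eta_j\cdot g(a_j,\cdot)},\qquad\sum_j|c_j|\le C\|h\|_{\mathcal W}.$$

*Step 2: transfer.* Let $(g,\tilde U)$ fit an SCM that satisfies Assumptions 1 and 2. For all $a$ and $\eta$,
$$\mathbb E[e^{i\eta\cdot Y(a)}\mid V]=\mathbb E[e^{i\eta\cdot g(a,\tilde U)}\mid V].\tag{7}$$
Indeed, both sides are versions of $\mathbb E[e^{i\eta\cdot Y}\mid A=a,V]$ that are continuous in $a$, and Assumption 1 applies.

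For the sums of Step 1, the random variables $\sum_jc_je^{i\eta_j\cdot Y(a_j)}$ are bounded by $C\|h\|_{\mathcal W}$. Let $Th$ be a weak $L^2$ limit of a subsequence. It is a function of $U_y$ with the same bound, and (7) gives
$$\mathbb E[Th\mid V]=\mathbb E[h(\tilde U)\mid V].\tag{8}$$
By Assumption 2, (8) has only one bounded solution among functions of $U_y$. So $T$ is linear and commutes with conjugation. Moreover, $Th=0$ if $h=0$ on $\mathcal U$, and $Th=e^{i\eta\cdot Y(a)}$ if $h=e^{i\eta\cdot g_a}$ on $\mathcal U$.

*Step 3: individuals are quasi-points.* Choose a countable dense $\mathbb Q[i]$-subspace of $\mathcal W$ that is closed under conjugation. Let it contain cutoffs of $e^{i\eta\cdot g_a}$ for a dense set of $(a,\eta)$, and a dense subset of the functions vanishing on $\mathcal U$. Outside one null set, all properties in Step 2 hold pointwise on this subspace.

There, $h\mapsto Th$ extends to a bounded functional on $\mathcal W$. This functional is a real distribution $\kappa\in E(\mathcal U)$ that depends measurably on $U_y$. By continuity, $\mathcal F_g\kappa(a,\eta)=e^{i\eta\cdot Y(a)}$ for all $(a,\eta)$.

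Rigidity gives $\kappa=\delta_{\psi(U_y)}$, where $\psi(U_y)$ is the first moment of $\kappa$. Hence $Y(\cdot)=g(\cdot,\psi(U_y))$. Finally, $Th=h(\psi(U_y))$ almost surely, so (8) gives $(V,\psi(U_y))\overset d=(V,\tilde U)$. ∎

### A.4 Rigidity Is Generic

**Lemma 3.** *Every neighbourhood of a strongly visible function $g$ contains a nonempty open set of rigid functions.*

**Proof.** Take $\mathcal O$, $\mathcal U'$ and $\mathcal A_0$ from Lemma 1, and write $\|\cdot\|=\|\cdot\|_{t+1}$.

*Step 1: normalisation.* Let $\kappa\in E(\mathcal U)$ be real with $\langle\kappa,1\rangle=1$, and not a point mass. Choose $u\in\mathcal U'$ minimising $\|\kappa-\delta_u\|$, and write
$$\kappa=\delta_u+\tau\rho,\qquad\tau>0,\quad\|\rho\|=1.$$
Let $\mathcal T$ be the closure of all such triples $r=(u,\tau,\rho)$ in $\mathcal U'\times[0,\infty]\times E(\mathcal U')$. We metrise $[0,\infty]$ through $\sigma=\tau/(1+\tau)$. On $\mathcal T$ we have $\|\rho\|=1$ and $\langle\rho,1\rangle=0$. Define the quadratic form
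$$Q_r(h)=(1-\sigma)\big\langle\rho,(h-h(u))^2\big\rangle-\sigma\langle\rho,h\rangle^2 .$$

We claim that, for each $r\in\mathcal T$, the form $Q_r$ does not vanish on all real polynomials. Suppose that it does, and recall that moments determine a compactly supported distribution.

- If $\tau=\infty$, then $\rho=0$, which is impossible.
- If $0<\tau<\infty$, polarisation shows that $\kappa=\delta_u+\tau\rho$ is multiplicative on polynomials. So $\kappa$ is a point mass in $\mathcal U$. But its distance from those point masses is at least $\tau$.
- If $\tau=0$, then $\rho$ annihilates constants and all products of two polynomials vanishing at $u$. So $\rho$ is the functional $h\mapsto z\cdot\nabla h(u)$ for some $z\in\mathbb R^d$. Let $r$ be the limit of triples $r_l$ coming from $\kappa_l$. Then $\delta_u=\lim\kappa_l$, so $u\in\mathcal U$ and $u_l+\tau_lz\in\mathcal U'$ for large $l$. Minimality gives $\|\rho_l-(\delta_{u_l+\tau_lz}-\delta_{u_l})/\tau_l\|\ge1$, whereas this norm tends to zero.

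This proves the claim.

*Step 2: finite dimension.* Put $e_\tau(x)=(e^{i\tau x}-1)/\tau$, with $e_0(x)=ix$ and $e_\infty=0$. This is continuous in $(\tau,x)$ and 1-Lipschitz in $x$. It also satisfies $|\partial_\tau e_\tau(x)|\le x^2/2$ and $|e_\tau(x)|\le2/\tau$.

Let $\mathcal R$ be the set of $r\in\mathcal T$ with
$$\mathcal F_g\rho(a,\eta)=e^{i\eta\cdot g(a,u)}\,e_\tau\big(\eta\cdot\langle\rho,g_a\rangle\big)\quad\text{for all }a\in\mathcal A_0,\ \eta\in\mathbb R^n.\tag{9}$$
By (3), the triple of any quasi-point that is not a point mass satisfies (9). The right side of (9) is $O(|\eta|)$, so (4) bounds $\|\rho\|_t$ on $\mathcal R$. Thus $\mathcal R$ is compact.

For small $\varepsilon>0$, split $[0,\infty]$ into $[1/\varepsilon,\infty]$ and $O(\varepsilon^{-2})$ intervals of length at most $\varepsilon$. If $\tau$ and $\tau'$ lie in the same piece, then $|\sigma-\sigma'|\le\varepsilon$ and $|e_\tau(x)-e_{\tau'}(x)|\le4\varepsilon(1+x^2)$. For two such triples in $\mathcal R$, (4) and (9) give
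$$\|\rho-\rho'\|_t\le C\big(\varepsilon+|u-u'|+\|\rho-\rho'\|_{t+1}\big).$$
Apply (2) with $\delta=1/(2C)$ and absorb the resulting term on the left:
$$\|\rho-\rho'\|_t\le 2C\big(\varepsilon+|u-u'|+\max_{F}|\hat\rho-\hat\rho'|\big).$$
The finite set $F$ does not depend on $\varepsilon$. Hence $\mathcal R$ is covered by $O(\varepsilon^{-D})$ sets of diameter $O(\varepsilon)$, where $D=2+d+2|F|$.

*Step 3: perturbation.* By Step 1 and compactness, there are a finite-dimensional Euclidean space $\mathcal H$ of polynomials and $c>0$ with
$$\max_{p\in\mathcal H,\,|p|=1}|Q_r(p)|\ge c\quad\text{for all }r\in\mathcal R.$$
Fix an integer $L>2D$ and distinct points $a_1,\dots,a_L\in\mathcal A\setminus\mathcal A_0$. Put $h_j=g^{(1)}_{a_j}$. Draw $p_1,\dots,p_L$ independently and uniformly from a small ball around zero in $\mathcal H$.

For fixed $r$, the map $p\mapsto Q_r(h_j+p)$ is quadratic. Along all lines in a suitable direction, its leading coefficient has modulus at least $c$. By Fubini's theorem,
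$$\Pr\big(|Q_r(h_j+p_j)|\le C\varepsilon\big)=O(\sqrt\varepsilon)$$
uniformly in $r$. Also, $Q_r(h_j+p_j)$ is uniformly Lipschitz in $r$, by (1). A union bound over the cover from Step 2 gives
$$\Pr\big(\exists r\in\mathcal R:\ Q_r(h_j+p_j)=0\text{ for all }j\big)=O(\varepsilon^{L/2-D}).$$
Letting $\varepsilon\to0$ shows that this probability is zero. Fix $p_1,\dots,p_L$ outside this event.

Choose smooth functions $\beta_j$ with $\beta_j(a_j)=1$ whose supports are disjoint and avoid $\mathcal A_0$. Obtain $\tilde g$ by adding $\sum_j\beta_j(a)p_j(u)$ to the first component of $g$. By shrinking the ball, we can make $\tilde g$ lie in $\mathcal O$ and be arbitrarily close to $g$.

*Step 4: openness.* Suppose that nonrigid functions $g_l$ converge to $\tilde g$. Take a quasi-point of $g_l$ that is not a point mass, and let $r_l$ be its triple. It satisfies (9) with $g_l$ in place of $g$. By (3), it also satisfies $Q_{r_l}(g_l^{(1)}(a_j,\cdot))=0$ for all $j$.

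The constant in (4) is uniform on $\mathcal O$, so $\|\rho_l\|_t$ is bounded. A subsequence of the $r_l$ therefore converges to some $r\in\mathcal T$. Since $\tilde g=g$ on $\mathcal A_0\times B$, we have $r\in\mathcal R$. But $Q_r(h_j+p_j)=0$ for all $j$, which contradicts Step 3. So all functions near $\tilde g$ are rigid. ∎

### A.5 Proof of Theorem 1

**Lemma 4.** *Let $d\le m+n$. The visible functions form a nonempty open set, which is dense in $\mathcal G$ if $d\le n$. The strongly visible functions are dense in this set.*

**Proof.** *Openness.* By the implicit function theorem, (a) and (b) remain solvable with a nearby $\theta$ after small changes of $(g,u,\xi)$. Condition (c) persists near $u$ by (b), and away from $u$ by compactness. Compactness of the set of pairs $(u,\xi)$ gives openness, even in the $C^2$ norm.

*The case $d\le n$.* Conditions (a) and (b) can be met whenever $D_ug(a,u)$ is injective for some interior $a$. Fix distinct interior points $a_0,\dots,a_d$, and use bump functions to add a linear map $M_ju$ to $g$ near $a_j$.

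Noninjective matrices have codimension at least one, and $u$ has only $d$ coordinates. So the tuples $(M_0,\dots,M_d)$ for which some $u$ makes all $d+1$ matrices $D_ug(a_j,u)+M_j$ noninjective form a null set. This proves density.

*The case $n<d\le m+n$.* On $[-2,2]^m$, consider
$$g(a,u)=\Big(u_1+\sum_{j=1}^{d-n}a^{(j)}u_{n+j},\ u_2,\dots,u_n\Big).$$
Here $\nabla_u\varphi=(\eta,\eta_1a^{(1)},\dots,\eta_1a^{(d-n)})$. Conditions (a) and (b) can be met whenever the first coordinate of $\xi$ is largest in modulus. Condition (c) follows from (b), because $g$ is linear in $u$.

Place rescaled copies of this function on $d$ disjoint boxes inside $\mathcal A$, permuting the noise coordinates so that each comes first once. Any smooth extension is strongly visible.

*Density of strong visibility.* Only the case $q:=m+n-d\ge1$ needs proof. By openness, we may take $g$ smooth and visible.

Fix $L>2d$, a choice of $q$ coordinates of $\theta$, and $L$ rational values of this coordinate vector. Consider tuples $(u,\xi,\theta_1,u_1,\dots,\theta_L,u_L)$ in which each $\theta_j=(a_j,\eta_j)$ has its prescribed coordinates, the $a_j$ are distinct, $\eta_j\ne0$ and $u_j\ne u$. They form a manifold of dimension $2d+2dL$. Impose the $(2d+q)L$ equations
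$$\nabla_u\varphi(\theta_j,u)=\xi,\qquad\nabla_\theta\varphi(\theta_j,u_j)=\nabla_\theta\varphi(\theta_j,u).\tag{10}$$

Replace $g$ by $g+p$, where $p$ is a polynomial map of degree at most $4L$. Such maps realise arbitrary values and first derivatives at the $2L$ distinct points $(a_j,u)$ and $(a_j,u_j)$. The derivative of the system (10) with respect to $p$ is therefore surjective. There are more equations than coordinates of a tuple, so the solutions form a manifold of smaller dimension than the space of maps $p$.

Thus (10) has no solution for almost every $p$, simultaneously for the countably many choices made above. Take such a $p$, small enough that $g+p$ is visible.

For given $(u,\xi)$, the solutions $\theta$ of (a) and (b) contain a connected graph over an open set in $q$ of the coordinates. The treatment is not constant on this graph, because for fixed $a$ the solutions $\eta$ have dimension $n-\min(d,n)<q$. So the graph contains $L$ points with rational chosen coordinates and distinct treatments. If all of them violated (c), then (10) would have a solution. ∎

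**Proof of Theorem 1.** By Lemma 4, any neighbourhood of a visible function contains a strongly visible one. By Lemmas 1 and 3, it contains a nonempty open set of rigid functions that satisfy (4). These are identifying by Lemma 2, and hence robustly identifying. The robustly identifying functions form an open set by definition. The remaining statements are part of Lemma 4. ∎

### A.6 Proof of Theorem 2

*Step 1: reductions.* Let $d>m+n$ and fix $u_0\in\operatorname{int}\mathcal U$. Among $(n+1)\times d$ matrices, those of rank at most $n$ have codimension $d-n>m$. Hence, for almost every matrix $M_0$ and vector $\xi$, the rows of $D_ug(a,u_0)+M_0$ and $\xi$ are independent for all $a$. Functions with a blind direction are therefore dense, and it suffices to treat them.

Having a blind direction is an open condition. After a small perturbation, we may assume that $g$ is smooth and that $u\mapsto(g(a_1,u),\dots,g(a_d,u))$ has injective derivative at $u_0$, for some $a_1,\dots,a_d$. Then $u\mapsto\tilde g(\cdot,u)$ is injective on a fixed neighbourhood of $u_0$ for all $\tilde g$ close to $g$. We work in this neighbourhood.

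Choose affine coordinates $u=(x,w)\in\mathbb R\times\mathbb R^{d-1}$ with $u_0=0$ and $x=\xi\cdot u$. The map $(x,g_a)$ is a submersion near 0. The least-norm vector field $X_a$ with $X_ax=1$ and $X_ag_a=0$ is thus smooth in $(a,u)$. Following it to $\{x=0\}$ gives smooth maps $\pi_a$ with
$$g(a,x,w)=g(a,0,\pi_a(x,w)),\qquad\pi_a(0,w)=w.$$

*Step 2: approximate cancellation.* Let $D=\{|w|<r\}$ be a small ball. Put $\omega(w)=\varepsilon\exp(-1/(r^2-|w|^2))$ on $D$ and $\omega=0$ elsewhere. Write $O^*(\omega^k)$ for a function that is $O(\omega^k)$ together with each of its derivatives in $(a,w)$, uniformly in small $\varepsilon$. Then $\omega=O^*(\omega^{1/2})$.

Let $N=2K+2$. For $0\le s\le N$, set
$$T_s(w)=\pi_a(s\omega(w),w).$$
For small $\varepsilon$, this is a diffeomorphism that equals the identity outside $D$. It moves $w$ by $O(\omega(w))$. Since $\omega$ is $O(\varepsilon)$-Lipschitz, $\omega(T_sw)$ and $\omega(w)$ differ by a factor of at most 2.

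Let $\varrho_s=\det DT_s^{-1}$ be the density of the image of Lebesgue measure under $T_s$. It satisfies
$$\partial_s\varrho_s=-\operatorname{div}J_s,\qquad J_s=\varrho_s\,(\partial_sT_s)\circ T_s^{-1}.$$
We have $\partial_s^kT_s=\omega^k(\partial_x^k\pi_a)(s\omega,w)=O^*(\omega^{k/2})$. By the chain rule and induction, each $s$-derivative of $T_s^{-1}$ likewise contributes a factor $O^*(\omega^{1/2})$. Hence $\partial_s^{N-1}J_s=O^*(\omega^{N/2})$.

With $c_j=(-1)^j\binom Nj$, it follows that
$$\sum_{j=0}^Nc_j\varrho_j=(-1)^N\int_{[0,1]^N}(\partial_s^N\varrho)_{s_1+\dots+s_N}\,ds_1\cdots ds_N=\operatorname{div}G,\qquad G=O^*(\omega^{N/2}).\tag{11}$$

*Step 3: exact cancellation.* Let $S_a$ be the time-one flow of the field $G/(1-s\operatorname{div}G)$, $0\le s\le1$. By the continuity equation, it maps Lebesgue measure to the measure with density $1-\operatorname{div}G$. It is the identity outside $D$. Along trajectories $\omega$ changes by a bounded factor, so differentiating the flow equation gives $S_a-\mathrm{id}=O^*(\omega^{N/2})$.

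Take a smooth $\beta$ supported in $(-1,1)$ with $\beta(0)=1$. For $w\in D$, define
$$\tilde g(a,x,w)=g(a,x,w)+\beta\big(x/\omega(w)\big)\,\big[g(a,0,S_aw)-g(a,0,w)\big],$$
and let $\tilde g=g$ elsewhere. Derivatives of $\beta(x/\omega)$ of order at most $K$ are $O(\omega^{-K})$. Those of the added term are thus $O(\omega^{N/2-K})=O(\omega)$. Hence $\tilde g\in\mathcal G$, and $\tilde g\to g$ as $\varepsilon\to0$.

Let $\nu_j$ be the image of Lebesgue measure on $D$ under $w\mapsto(j\omega(w),w)$. The image of $\nu_j$ under $\tilde g_a$ equals the image under $g(a,0,\cdot)$ of a density on $D$. This density is $\varrho_j$ for $j\ge1$, and $1-\operatorname{div}G$ for $j=0$. By (11) and $\varrho_0=1$, every $\tilde g_a$ maps $\sum_jc_j\nu_j$ to zero.

The $\nu_j$ live on disjoint sheets. Normalising the positive and negative parts of this sum gives distinct probability measures $\nu_+$ and $\nu_-$ with the same image under every $\tilde g_a$. By Step 1, they induce different laws of the response function.

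*Step 4: two complete models.* Fix a treatment equation satisfying Assumption 1, and put $\bar\nu=(\nu_++\nu_-)/2$. Enumerate the rational boxes $R_j$ with $\bar\nu(R_j)>0$. Partition the range of $V$ into sets $F_j$ of positive probability.

Define two SCMs with outcome function $\tilde g$. For $V\in F_j$, their noise has conditional law
$$\tfrac12\bar\nu(\cdot\mid R_j)+\tfrac12\nu_\pm .$$
By Step 3, they have the same observed distribution and different counterfactual distributions.

Suppose that $\mathbb E[k(U_y)\mid V]=0$ in one of them. Then $k$ has the same $\bar\nu$-average $c=-\int k\,d\nu_\pm$ on every $R_j$. So $k=c$ holds $\bar\nu$-almost everywhere, and therefore $c=-c=0$. Both models satisfy Assumption 2. ∎

### A.7 Proofs of Propositions 1 and 2

We use the following result, which is the hypersurface case of Theorem 1.8 of Mazzucchelli et al. (2023).

> Let $b(\theta,u)$ be a real analytic scalar function on a product $\Theta\times X$ of open sets, with $X\subset\mathbb R^d$ and $d\ge2$. Assume that $\nabla_ub\ne0$ and that $u\mapsto(b,\nabla_\theta b)$ is an injective immersion for each $\theta$. Let $\kappa$ be a compactly supported distribution in $X$ that, near $u_*$, vanishes on one side of the level set of $b(\theta_*,\cdot)$ through $u_*$. If the images of $\kappa$ under $b(\theta,\cdot)$ vanish on a fixed neighbourhood of $b(\theta_*,u_*)$ for all $\theta$ near $\theta_*$, then $\kappa=0$ near $u_*$.

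**Proof of Proposition 1.** By Lemmas 1 and 2, it suffices to prove rigidity. The function $b=\varphi$ satisfies the hypotheses above on a product $\Theta\times X$ of neighbourhoods of $\theta_0$ and $\mathcal U$.

Let $\kappa$ be a quasi-point. Its image under $\varphi(\theta,\cdot)$ is the point mass at $\eta\cdot\gamma(a)$, and $\gamma$ is continuous by (3). For $\theta\in\Theta$, let $u_*$ maximise or minimise $\varphi(\theta,\cdot)$ on $\operatorname{supp}\kappa$. If $\varphi(\theta,u_*)\ne\eta\cdot\gamma(a)$, the cited result shows that $\kappa$ vanishes near $u_*$, which is impossible.

So $\varphi(\theta,\cdot)$ is constant on $\operatorname{supp}\kappa$ for all $\theta\in\Theta$. The same is then true of $\nabla_\theta\varphi(\theta_0,\cdot)$. By (c), the support is a single point $u$.

Thus $\kappa$ is a differential operator at $u$, of some order $k$ and with nonzero principal symbol $P_k$. As $\lambda\to\infty$,
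$$1=|\mathcal F_g\kappa(a,\lambda\eta)|=\lambda^k\,|P_k(\nabla_u\varphi(\theta,u))|+O(\lambda^{k-1}).$$
By (a), we can choose $\theta$ with $P_k(\nabla_u\varphi)\ne0$. Hence $k=0$, and $\kappa=\delta_u$ by (3). ∎

**Proof of Proposition 2.** Every subsequence has a further subsequence along which $g_l\to g\in\mathcal C$ uniformly and $(V,\tilde U_l)$ converges in law to some $(V,\tilde U)$. Take $\tilde U$ independent of $A$ given $V$.

For bounded Lipschitz $\phi$, put
$$H(v,u)=\mathbb E[\phi(v,A,g(A,u))\mid V=v].$$
The map $v\mapsto H(v,\cdot)\in C(\mathcal U)$ can be approximated in $L^1$ by bounded continuous maps. The law of $V$ does not depend on $l$, so $\mathbb EH(V,\tilde U_l)\to\mathbb EH(V,\tilde U)$. Together with $g_l\to g$, this shows that $(g,\tilde U)$ fits.

Since $g$ is identifying, $(V,g(\cdot,\tilde U))$ has the law of $(V,Y(\cdot))$. It is also the limit in law of $(V,g_l(\cdot,\tilde U_l))$ along the chosen subsequence. Every subsequence thus has a further subsequence with the claimed limit, which proves convergence. ∎
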